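# Which augmented states does dynamic backstepping need at a radial singularity?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dynamic backstepping takes the (virtual) control itself as the state of the controller. We ask whether other augmented states, or more of them, could stabilize more plants. The question is answered for homogeneous plants $\dot x=\varphi(x,u)x$ with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $\varphi$ scalar, and for continuous time-invariant controllers. Taking the control as the state works for every stabilizable plant of this form if and only if $m\le2$ or $n\le\nu(m)$. Here $\nu(m)=m-1$ for odd $m$, $\nu(m)=m+1$ for $m=4,8$, and $\nu(m)=m$ for the other even $m$. If the augmented states are chosen freely, $n$ of them suffice for every stabilizable plant of this form. Every positive integer is the exact minimal number for some polynomial plant, and with three inputs the minimal number can grow linearly in $n$.

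## 1. Introduction

Backstepping [1] leads, at each step on a pure-feedback plant, to an implicit equation for the (virtual) control. Zhang and Qian [2] avoid solving it by turning that control into a state. Under their regularity assumptions the equation has a continuous root, so the augmented state is a computational convenience. They also treat a singular link, $\dot x=x(x+u+u^3)$, by dividing out the factor $x$. For a general link $\dot x=\varphi(x,u)x$, the equation left after this division may have no continuous root, and augmented states may become indispensable. Is the control then the right state to add, and is one state per input enough?

Sontag and Sussmann [3] observed that the lack of a continuous selection obstructs static feedback. For scalar analytic plants an added integrator does not change stabilizability [4]. The closest earlier result is due to Coron and Praly [5], who showed that in higher dimensions one integrator can succeed where static feedback fails. Coron [6] introduced homology and stable homotopy as necessary conditions for stabilization. Later work treats other target sets [7] and global dynamic feedback on manifolds [8]. Minimal controller order has been studied in output regulation [9], where the lower bounds come from the exosystem. We know of no earlier result showing that state-feedback stabilization of a point can require arbitrarily high order. Nor do we know of one that determines when integrators on the inputs are as powerful as general dynamic feedback. Both are proved here for homogeneous links of the above form.

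Several tools are borrowed. The homotopy along the flow in Sec. 3.2 is the classical one behind the index of a stable equilibrium [10]. Finite families of transversal discs are used as in Wilson [11]. The link between robust solvability of equations and extension of maps into spheres appears in Franek and Krčál [12]. Fibrewise suspension and collapse maps are standard [13]. Example 3 develops, in vector form, the idea from [5] of building a plant around a cubic equation.

## 2. Basic dynamic backstepping step

Consider one link

$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$

where $f$ is continuous and positively homogeneous of degree $d\ge1$ in $(x,u)$. We call it a *radial plant of size $(n,m)$* if

$$f(x,u)=\varphi(x,u)\,x, \tag{2}$$

with $\varphi$ scalar, continuous and homogeneous of positive degree. A *controller of order $k$* is

$$\dot z=g(x,z),\qquad u=\alpha(x,z),\qquad z\in\mathbb R^k, \tag{3}$$

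with $g,\alpha$ continuous and zero at the origin. It *stabilizes* the plant if $y=(x,z)=0$ is locally asymptotically stable for all closed-loop solutions. It is *homogeneous* if $\alpha$ and $g$ have degrees $1$ and $d$. It is *direct* if $k=m$ and $\alpha=z$, so that $\dot u=g(x,u)$. Direct controllers are the architecture of [2].

The design in [2] starts from an equation $h(x,u)=0$ whose roots make $|x|^2$ decrease, and then inverts $\partial h/\partial u$. We keep the first requirement and replace invertibility by a condition at infinity. Let $S$ be the unit sphere of $\mathbb R^n$, and put

$$G=\{(\theta,v)\in S\times\mathbb R^m:\ \theta\cdot f(\theta,v)<0\}.$$

**Definition:** A *$k$-equation* is a continuous map $(a,h):S\times\mathbb R^k\to\mathbb R^m\times\mathbb R^k$ such that

i) $\zeta\cdot h(\theta,\zeta)>0$ outside a compact set;

ii) the *root set* $M=\{(\theta,a(\theta,\zeta)):h(\theta,\zeta)=0\}$ lies in $G$.

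It is *direct* if $k=m$ and $a=\zeta$.

By degree theory, $M$ projects onto $S$. To construct an equation it suffices to define $(a,h)$ for $\zeta$ in a convex body around $0$, with boundary values of $h$ homotopic to $\zeta$ through nonvanishing maps. One then attaches the homotopy as a collar.

## 3. The augmented states required

### 3.1 Main results

**Theorem 1:** (a) If the homogeneous plant (1) has a $k$-equation, it is globally stabilized by a homogeneous controller of order $k$ that is smooth off the origin. A direct equation gives a direct controller.

(b) For a radial plant, a homogeneous stabilizing controller of order $k$ gives a $k$-equation, which is direct if the controller is. An arbitrary stabilizing controller of order $k$ gives a $(k+1)$-equation.

**Theorem 2:** Every stabilizable radial plant of size $(n,m)$ has a direct stabilizing controller if and only if $m\le2$ or $n\le\nu(m)$, where

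$$\nu(m)=\begin{cases}m-1,& m\text{ odd},\\ m+1,& m=4,8,\\ m,&\text{other even } m.\end{cases} \tag{4}$$

In these cases the direct controller can be chosen homogeneous and globally stabilizing. In all other cases there is a counterexample with $\varphi$ smooth off the origin.

**Theorem 3:** (a) A stabilizable radial plant is globally stabilized by a controller of order at most $n$.

(b) Let $k\ge1$. Suppose that either

- $n\ge3k$ and $m\ge k+1$, or
- $n\ge2k+2$, $m\ge3$, and $k\notin\{1,2,4,8,\dots\}$.

Then some polynomial radial plant of size $(n,m)$ is globally stabilized by a controller of order $k$, and no controller of lower order stabilizes it even locally.

The counterexamples for Theorem 2 and the plants of Theorem 3(b) are constructed in Sec. 5. Everything else is proved in this section.

### 3.2 Proof of Theorem 1

**Part (a).** For $k=0$, take $u=|x|a(x/|x|)$. Let $k\ge1$. After interpolation and uniform approximation we may assume that $a,h$ are smooth and that $h=\zeta$ for $|\zeta|\ge R$. In the non-direct case we also take $a=0$ there.

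Let $\psi_t$ be the flow of $\dot\theta=0$, $\dot\zeta=-h$. The compact set $B=S\times\{|\zeta|\le3R\}$ is forward invariant. Call $(\theta,\zeta)$ *good* if $(\theta,a(\theta,\zeta))\in G$. The good set is open and contains the set $Z$ of rest points.

**Step 1:** *We change $a$ on a compact set so that every forward orbit in $B$ meets the good set. In the direct case each $a(\theta,\cdot)$ remains a diffeomorphism.*

For $k=1$ every orbit tends to $Z$, so let $k\ge2$. Let $C_0$ be a compact good neighborhood of $Z$. Given $(\theta_0,\zeta_0)\in B\setminus Z$, choose a small flat closed $(k-1)$-disc $\Delta$ centered at a later point of its orbit. Choose compact neighborhoods $U'\subset\operatorname{int}U$ of $\theta_0$ such that $h$ is transverse to $\Delta$ on $U\times\Delta$. After shrinking these sets we have the following.

- In the non-direct case, $U\times\{v\}\subset G$ for some $v$.
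- In the direct case, there are a connected open set $N\supset\Delta$ and a ball $D\subset N$ with $h\ne0$ on $U\times N$ and $U\times D\subset G$. To obtain them, follow the segment from the center of $\Delta$ toward the nearest zero of $h(\theta_0,\cdot)$, stop just short of that zero, and thicken.

All orbits from some compact neighborhood $C$ of $(\theta_0,\zeta_0)$ meet $U'\times\Delta$. Cover $B$ by $C_0$ and finitely many such sets $C_1,\dots,C_r$.

Suppose inductively that all orbits from $C_0\cup\dots\cup C_{i-1}$ meet the good set. In the non-direct case put $\Gamma=\Delta_i$.

In the direct case we also maintain that $a(\theta,\zeta)=\zeta$ for $\zeta$ outside a compact set of volume less than $\min_j\operatorname{vol}D_j$. Thus $a$ is the identity on some ball $D'\subset D_i$. Join $\Delta_i$ to $D'$ by a polygonal path in $N_i$, and replace each edge by a nearby graph of a continuous nowhere differentiable function. Let $\Gamma$ be the union of this path and $\Delta_i$.

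In both cases $\Gamma$ is compact, connected and of measure zero. The set $U_i\times\Gamma$ contains no rest point. It contains no orbit arc either, since $\Delta_i$ is transversal and the path contains no regular $C^1$ arc. Hence all orbits from $C_0\cup\dots\cup C_{i-1}$ meet the good set outside $U_i\times\Gamma$. By compactness they all meet one compact good set $L$ disjoint from $U_i\times\Gamma$. Choose a thin connected open neighborhood $N'$ of $\Gamma$ such that $U_i\times N'$ misses $L$. We change $a$ only in $U_i\times N'$.

In the non-direct case, use a cutoff to make $a=v_i$ on $U_i'\times\Delta_i$. In the direct case, take a compactly supported isotopy $\Psi_s$ of $N'$ with $\Psi_1(\Delta_i)\subset D'$, obtained by shrinking the disc and then moving it. Replace $a$ by $a(\theta,\Psi_{s(\theta)}\zeta)$, where the cutoff $s$ is supported in $U_i$ and equals $1$ on $U_i'$. The volume bound persists if $N'$ is thin enough. Now $L$ and $U_i'\times\Delta_i$ are both good, which completes the induction.

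**Step 2:** *We construct a potential all of whose $\zeta$-critical points are good.*

By compactness there are $T>0$ and a smooth $\chi\ge0$, supported in the good set, with $\int_0^T\chi\circ\psi_t\,dt\ge T$ on $B$. Put

$$W=-\frac1T\int_0^T(T-t)\,\chi\circ\psi_t\,dt .$$

Integration by parts gives $h\cdot\partial_\zeta W=\frac1T\int_0^T\chi\circ\psi_t\,dt-\chi$. This is at least $1$ at the points of $B$ that are not good. Define

$$P=c+\beta(|\zeta|)W+\mu(|\zeta|). \tag{5}$$

Here $\beta$ is a cutoff equal to $1$ on $[0,2R]$ and to $0$ beyond $3R$. The smooth nondecreasing function $\mu$ vanishes on $[0,R]$ and is so steep on $[2R,3R]$ that $\zeta\cdot\partial_\zeta P>0$ there. The set $\{\partial_\zeta P=0\}\cap B$ is then compact, good and independent of $c$.

Let $f^{\tan}$ be the component of $f(\theta,a)$ tangent to $S$. Choose $c$ so large that $P>0$ on $B$ and

$$2P\,\theta\cdot f(\theta,a)+\partial_\theta P\cdot f^{\tan}<0\qquad\text{where }\partial_\zeta P=0 . \tag{6}$$

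Finally, extend $\mu$ beyond $3R$ with $\mu'>0$ so that $P=|\zeta|^2$ for large $|\zeta|$. In the direct case, compose $P(\theta,\cdot)$ with $a(\theta,\cdot)^{-1}$. This restores $a=\zeta$ and preserves (6).

**Step 3:** *We define the controller.* Put

$$V=|x|^2P\Big(\frac x{|x|},\frac z{|x|}\Big),\qquad \alpha=|x|\,a\Big(\frac x{|x|},\frac z{|x|}\Big),\qquad g=-K|y|^{d-1}\partial_zV. \tag{7}$$

Near points with $x=0\ne z$ we have $V=|z|^2$, and $\alpha$ equals $0$ or $z$. So all three functions are smooth off the origin, and $V$ is positive definite. Along the closed loop,

$$\dot V=\partial_xV\cdot f(x,\alpha)-K|y|^{d-1}|\partial_zV|^2. \tag{8}$$

By (6), the first term is negative wherever $\partial_zV=0$ and $y\ne0$. For large $K$, (8) is therefore negative on the unit sphere, and hence everywhere off the origin by homogeneity. This proves (a).

**Part (b).** A homogeneous asymptotically stable closed loop has a homogeneous $C^1$ strict Lyapunov function $V$ [14]. Take $h=\partial_zV(\theta,\zeta)$ and $a=\alpha(\theta,\zeta)$. Euler's identity at $x=0$, with continuity and homogeneity, gives i). Where $h=0$, Euler's identity gives $\dot V=(\deg V)\,\varphi V$, so $\varphi<0$. This is ii).

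Now take an arbitrary stabilizing controller. Kurzweil's converse theorem [15] gives a smooth strict Lyapunov function $V$ near $0$. Choose $0<c_1<c_2$ and $\rho>0$ such that $\{V\le c_2\}$ is compact and

$$\{V\le c_1\}\subset\{|y|<\rho\},\qquad \{|y|\le\rho\}\subset\{V<c_2\}.$$

Approximate $\varphi(x,\alpha)$ from above by a smooth $\tilde\varphi$, and $g$ by a smooth $\tilde g$. We may assume that $V$ decreases strictly along $(\tilde\varphi x,\tilde g)$ on $\{c_1\le V\le c_2\}$. The flow $\Phi_t$ of this field preserves $\{x=0\}$ and each subspace $\mathbb R\theta\times\mathbb R^k$.

For $|\zeta|\le1$ let $y=\rho(\sqrt{1-|\zeta|^2}\,\theta,\zeta)$. Then $\Phi_ty\ne y$ for $t>0$, and $|\Phi_Ty|<\rho$ for a common time $T$. Follow $(y-\Phi_ty)/t$ from $t=0$ to $t=T$, and then move linearly to $y$. After normalization, in the coordinates of $\mathbb R\theta\times\mathbb R^k$, this is a homotopy of unit vectors $H_t=(s_t,h_t)$, $0\le t\le1$. With $a=\alpha(y)/|x|$ it satisfies

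$$s_t=0\ \text{ for }|\zeta|=1,\qquad H_1=(\sqrt{1-|\zeta|^2},\zeta),\qquad s_0>0\ \Rightarrow\ (\theta,a)\in G. \tag{9}$$

Put $H_t=H_0+(2t,0)$ for $-1\le t\le0$, and regard $(t,\zeta)$ as $k+1$ unknowns. Zeros occur only where $t=-1/2$ and $s_0=1$. Thus ii) holds once $a$ is extended continuously from this compact set.

On the boundary of $[-1,1]\times\{|\zeta|\le1\}$, first deform the first component of $H$ linearly to $t$. Then deform the second through $h_{\max(t,\lambda)}$, $0\le\lambda\le1$. No zero appears, and the result is $(t,\zeta)$. So we have a $(k+1)$-equation. ∎

Homotopy invariance of the degree, applied to $h_t$ on $\{s_t>0\}$, also gives a fact needed in Example 3.

**Lemma 1:** If a controller of order $j$ stabilizes a radial plant, there are an open set $\mathcal U\subset S\times\mathbb R^j$ and a continuous map $(a,h):\mathcal U\to\mathbb R^m\times\mathbb R^j$ such that $(\theta,a)\in G$ on $\mathcal U$, $h^{-1}(0)$ is compact, and each $h(\theta,\cdot)$ has degree $1$.

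### 3.3 Augmentation as suspension

For a nonempty open set $Y\subset\mathbb R^m$, let $E_k(Y)$ be the space of continuous maps $(a,h):[-1,1]^k\to\mathbb R^m\times\mathbb R^k$ such that

$$\zeta_ih_i>0\ \text{ when }|\zeta_i|=1,\qquad h=0\ \Rightarrow\ a\in Y .$$

Thus $E_0(Y)=Y$. Appending $h_{k+1}=\zeta_{k+1}$ embeds $E_k(Y)$ in $E_{k+1}(Y)$.

**Lemma 2:** $E_k(Y)$ is weakly equivalent to $\Omega^k\Sigma^kY$, and the embeddings correspond to the suspension maps. In particular, the pair $(E_j(Y),E_k(Y))$ is $(k-1)$-connected for $j\ge k\ge1$.

*Proof.* Let $T_k=\{(v,w)\in\mathbb R^m\times\mathbb R^k:w\ne0\text{ or }v\in Y\}$. Then $T_{k+1}$ is the union of the two contractible open sets $(T_k\times\mathbb R)\cup\{\pm w_{k+1}>0\}$, whose intersection is $T_k\times\mathbb R$. Hence $T_{k+1}\simeq\Sigma T_k$.

The paths in $T_{k+1}$ from $\{w_{k+1}<0\}$ to $\{w_{k+1}>0\}$ form a space $\mathcal P\simeq\Omega\Sigma T_k$. The straight paths in the last coordinate give the suspension map $T_k\to\mathcal P$.

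Now $E_k$ and $E_{k+1}$ are spaces of maps from the $k$-cube into $T_k$ and $\mathcal P$. In each, the allowed boundary values form a convex set. Restriction to the boundary is a fibration, so these spaces are equivalent, compatibly, to $\Omega^kT_k$ and $\Omega^k\mathcal P$. Finally, $\Sigma^kY$ is $(k-1)$-connected, so its suspension map is $(2k-1)$-connected by Freudenthal's theorem [16]. ∎

Write $q=m-1$ and $QS^q=\operatorname{colim}_k\Omega^kS^{q+k}$. Put

$$X=S\times\{|v|\le R\},\qquad \iota:\partial X\to S^q,\quad \iota(\theta,v)=v/|v| .$$

For a closed set $F$ with $\partial X\subset F\subset X$, we say that $\iota$ *extends* over $F$ if it extends to a map $F\to S^q$. It *extends stably* if it extends to a map $F\to QS^q$.

Let $\varphi_F\le0$ be homogeneous, smooth off the origin, and zero exactly on the closed cone generated by $F\cup(S\times\{|v|\ge R\})$. The corresponding radial plant has $G=X\setminus F$.

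**Lemma 3:** (a) Suppose a plant has an equation. For large $R$ there is a compact smooth submanifold $N\subset G\cap\operatorname{int}X$ of codimension zero, projecting onto $S$, such that $\iota$ extends stably over $C=X\setminus\operatorname{int}N$. If $\iota$ extends over $C$, the plant has a direct equation.

(b) If $(F,\partial X)$ is a finite CW pair and $\iota$ extends stably over $F$, the plant $\varphi_F$ is stabilizable.

(c) If a direct controller stabilizes the plant $\varphi_F$, then $\iota$ extends over $F$.

*Proof.* (a) Normalize and rescale the equation so that $h=\zeta$ outside the unit ball. Take $R>\max|a|$ on the cube, and let $N$ be a neighborhood of the root set. Then

$$(\theta,v)\mapsto\big[\zeta\mapsto(v-a(\theta,\zeta),\,h(\theta,\zeta))\big]$$

maps $C$ into $E_k(\mathbb R^m\setminus0)$. On $\partial X$ it is linearly homotopic to $[\zeta\mapsto(v,\zeta)]$. By Lemma 2 and homotopy extension, $\iota$ extends stably.

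Given an extension $C\to S^q$, continue it into $N$ with values in $\mathbb R^m$ by Tietze's theorem, and outside $X$ by $v/|v|$. This is a direct equation.

(b) By Lemma 2 there is a map $e:F\to E_k(\mathbb R^m\setminus0)$ equal to $[\zeta\mapsto(v,\zeta)]$ on $\partial X$. By Dugundji's theorem it extends to a map from $X$ into the convex set $E_k(\mathbb R^m)$. Then $h(\theta;v,\zeta)=e(\theta,v)(\zeta)$ and $a=v$ form an $(m+k)$-equation. Apply Theorem 1(a).

(c) The origin is an isolated equilibrium. Hence $g\ne0$ at points of small norm $\rho$ where $\varphi_F=0$. So $-g\big(\rho(\theta,v)/|(\theta,v)|\big)$ does not vanish on $F$ or for $|v|\ge R$. Letting $|v|\to\infty$ deforms its restriction to $\partial X$ into $-g(0,\rho v/|v|)$. This map is independent of $\theta$. It has degree $1$ because $\dot u=g(0,u)$ is asymptotically stable [10]. The restriction is therefore homotopic to $\iota$, and homotopy extension finishes the proof. ∎

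We shall use the following classical facts.

- **(F1)** The pair $(QS^q,S^q)$ is $(2q-1)$-connected [16]. For odd $q\ge3$, $\pi_{2q}(QS^q,S^q)=\mathbb Z/2$ [17].
- **(F2)** For $q=3,7$, the map $\pi_i(S^q)\to\pi_i(QS^q)$ is injective when $i=2q-1$ or $2q$ [18].
- **(F3)** Let $q\ge2$, and let $S^q\times S^q\to S^q$ have bidegree $(d_1,d_2)$. If $q$ is even, then $d_1d_2=0$, by the cup square. Bidegree $(1,1)$ requires $q=3$ or $7$ [19]. Even then, such a map is not homotopic to its composite with the exchange of factors [20].

### 3.4 Proof of sufficiency in Theorem 2

Let the radial plant be stabilizable. By Theorem 1(b) and Lemma 3(a), there is a stable extension $\lambda:C\to QS^q$ of $\iota$. By Lemma 3(a) and Theorem 1(a), it suffices to show that $\iota$ extends over $C$.

Lefschetz duality and excision give, naturally in the coefficient group $A$,

$$H^i(C,\partial X;A)\cong H_{n+q-i}(X,N;A). \tag{10}$$

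These groups vanish for $i\ge n+q$.

**Case 1: $m\le2$.** Both $S^0$ and $S^1=K(\mathbb Z,1)$ are retracts of the corresponding $QS^q$ up to homotopy. Compose $\lambda$ with the retraction.

**Case 2: $m\ge3$ and $n<m$.** The obstructions to deforming $\lambda$ into $S^q$ relative to $\partial X$ lie in $H^i(C,\partial X;\pi_i(QS^q,S^q))$. Since $n+q\le2q$, they vanish by (F1) and (10).

**Case 3: $n=m\ge4$ is even.** The only obstruction is $\gamma(\lambda)=\lambda^*\gamma$, where $\gamma$ is the nonzero class of $H^{2q}(QS^q,S^q;\mathbb Z/2)$. We change $\lambda$ so that this obstruction vanishes.

Let $N_i$ be the components of $N$. Since $H_{2q}(X,\partial X;\mathbb Z/2)=0$, the group $H_{2q}(C,\partial X;\mathbb Z/2)$ is generated by the classes $[\partial N_i]$, and their sum is zero. So it suffices to make the obstruction vanish on all but one of these classes.

Write $\pi^i$ for unreduced stable cohomotopy. All groups below are modules over $\mathcal R=\pi^0(X)=\mathbb Z\oplus\pi_q^s$, whose second summand is finite and nilpotent. The module $\pi^{q+1}(X,\partial X)$ is free on $\delta\iota$. Restriction therefore defines an $\mathcal R$-linear map

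$$t:\ \pi^{q+1}(X,C)=\bigoplus_i\pi^{q+1}(N_i,\partial N_i)\longrightarrow\mathcal R .$$

Write $\delta\lambda=\sum_i\sigma_i$. Since $\sum_it(\sigma_i)=1$, one term, say $\tau=t(\sigma_1)$, has odd integer part. It is a unit in the finite ring $\mathcal R/4\mathcal R$. Hence $1-\tau^j\in4\mathcal R$ for some $j\ge1$.

As $\pi^{q+1}(X)=0$, there is $\lambda_1\in\pi^q(X\setminus\operatorname{int}N_1)$ with $\delta\lambda_1=\tau^{j-1}\sigma_1$. Put

$$\lambda'=\lambda_1|_C+(1-\tau^j)\lambda=\lambda_1|_C+4\lambda_2 . \tag{11}$$

Then $t(\delta\lambda')=1$, so $\lambda'|_{\partial X}-\iota$ extends over $X$. Subtracting such an extension from $\lambda_1$, we may assume $\lambda'|_{\partial X}=\iota$. Thus $\lambda'$ is represented by another stable extension of $\iota$.

The only nonzero class in $H^i(QS^q;\mathbb Z/2)$ with $0<i<2q$ is the fundamental class $c$, of degree $q$. By the Künneth formula, $c$ is additive and

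$$\gamma(\xi+\eta)=\gamma(\xi)+\gamma(\eta)+\epsilon\,c(\xi)c(\eta)$$

for a constant $\epsilon\in\mathbb Z/2$. Hence $c(2\lambda_2)=0$, $\gamma(4\lambda_2)=0$, and $\gamma(\lambda')=\gamma(\lambda_1|_C)$ in $H^{2q}(C;\mathbb Z/2)$. For $i\ne1$ this class vanishes on $[\partial N_i]$, because $\lambda_1$ is defined on $N_i$. So $\lambda'$ deforms into $S^q$.

**Case 4: $m=4$ or $8$, and $n=m+1$.** By (F1), deform $\lambda$ into $S^q$ on the relative $(2q-1)$-skeleton. By (F2), this map extends into $S^q$ over the $2q$-skeleton.

The next obstruction class lies in $H^{2q+1}(C,\partial X;\pi_{2q}(S^q))$. Its image with coefficients in $\pi_{2q}(QS^q)$ is zero, because $\lambda$ is defined on all of $C$. By (10),

$$H^{2q+1}(C,\partial X;A)\cong H_1(X,N;A)\cong\tilde H_0(N;A).$$

This functor of $A$ preserves injections, so the obstruction vanishes by (F2). The higher obstruction groups are zero by (10). ∎

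### 3.5 Proof of Theorem 3(a)

By Theorem 1(b) there is a $k$-equation, and we may assume $k>n$. Normalize it as in Lemma 3, and view it as a map $e:S\to E_k(\mathbb R^m)$.

Triangulate $S$. For a simplex $\sigma$, let $Y_\sigma$ be the set of $v$ such that $\overline{\operatorname{Star}}(p)\times\{v\}\subset G$ for some vertex $p$ of $\sigma$. These sets are open, they increase with $\sigma$, and $\sigma\times Y_\sigma\subset G$. The root set is compact, so for a fine triangulation $e(\sigma)\subset E_k(Y_\sigma)$ for all $\sigma$. In particular $Y_\sigma\neq\emptyset$.

Since $\dim\sigma\le n-1$, Lemma 2 lets us deform $e|_\sigma$ into $E_n(Y_\sigma)$ within $E_k(Y_\sigma)$, by induction over the skeleta. The resulting map is an $n$-equation. Apply Theorem 1(a). ∎

## 4. Further discussion

### 4.1 The two-cascade plant

The plants of [2] have blocks of equal size. For those with a radial first link, Theorem 2 becomes a parity law.

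**Corollary:** Consider

$$\dot x_1=\varphi(x_1,x_2)x_1,\qquad \dot x_2=u,\qquad x_1,x_2,u\in\mathbb R^m, \tag{12}$$

with $\varphi$ as in (2). If $m=1$ or $m$ is even, stabilizability by dynamic feedback implies global stabilizability by continuous static feedback. For each odd $m\ge3$, some plant (12) is globally stabilized with two augmented states but by no continuous static feedback.

*Proof.* A dynamic stabilizer of (12) is a stabilizer of the first link with controller state $(x_2,z)$. A static stabilizer of (12) is a direct controller of that link. Theorem 2 gives the first assertion.

For odd $m$ take the link of Example 1, which has no direct stabilizer. Let $V,\alpha,g$ be given by (7) for its $2$-equation. Put $e=x_2-\alpha(x_1,z)$, $\bar y=(x_1,x_2,z)$ and $u=-K_2|\bar y|^{d-1}e$. Since $\alpha$ is Lipschitz, almost everywhere along solutions

$$\frac{d}{dt}\Big(V+\frac12|e|^2\Big)\le \partial_{x_1}V\cdot f(x_1,x_2)+\partial_zV\cdot g+c|e||\bar y|^d-K_2|\bar y|^{d-1}|e|^2 .$$

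The right side is continuous, homogeneous, and negative where $e=0\ne\bar y$. It is therefore negative definite for large $K_2$. ∎

### 4.2 Higher-order terms and smoothness

Since (8) is negative definite and homogeneous, the controller (7) locally stabilizes every continuous plant $f+o(|(x,u)|^d)$. This covers the singular link of [2] quoted in the introduction.

The counterexamples $\varphi_F$ are not polynomial. If homogeneity is given up, they can be made $C^\infty$ everywhere by multiplying $\varphi_F$ by $\exp(-1/|(x,u)|^2)$. Lemma 3(c) uses only the zero set of $\varphi_F$, so direct controllers still fail. The first term of (8) is multiplied by a factor in $(0,1]$ when $x\ne0$, so the controller (7) still works.

## 5. Illustrative examples

Examples 1 and 2 prove necessity in Theorem 2 for $n=\nu(m)+1$. In both we take $R=3$. For larger $n$, include $S$ in a larger sphere and add the new $\partial X$ to $F$. This changes neither extension problem, so Lemma 3 applies again. Example 3 proves Theorem 3(b).

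Polynomial plants are obtained from the following observation.

**Lemma 4:** Let $M\subset S\times\mathbb R^m$ be compact with $M=-M$, and let $O\supset M$ be open. Then some polynomial radial plant has $M\subset G\subset O$.

*Proof.* Project $S\times\mathbb R^m$ radially onto an open subset of the unit sphere of $\mathbb R^{n+m}$. Take an even continuous function equal to $-1$ on $M$ and to $1$ outside $O\cap(-O)$. Approximate it within $1/2$ by an even polynomial, and homogenize with powers of $|x|^2+|u|^2$. ∎

### 5.1 Example 1: An odd number of inputs

Let $n=m\ge3$ be odd. On $S\subset\mathbb C\times\mathbb R^{n-2}$ define $p_r(\omega,\eta)=(\omega^r/|\omega|^{r-1},\eta)$, a map of degree $r$. With $\sigma$ ranging over $S$, put

$$F=\partial X\cup\{|v|=1\}\cup\{(-p_3(\sigma),t\sigma):0\le t\le1\}\cup\{(-p_5(\sigma),t\sigma):1\le t\le3\}.$$

This set is compact and semialgebraic, hence triangulable.

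Suppose $\iota$ extends over $F$, with bidegree $(d_1,d_2)$ on $\{|v|=1\}=S^q\times S^q$. The last piece of $F$ gives $d_2-5d_1=1$. The third piece factors through $p_3$ at $t=0$, so $3$ divides $d_2-3d_1$. Thus $d_1\ne0$ and $d_2\ne0$, contradicting (F3). By Lemma 3(c), no direct controller stabilizes $\varphi_F$.

Two other augmented states do stabilize it. For $\theta=(\omega,\eta)$ and $\zeta\in\mathbb C$, let

$$h=\big((\zeta+3)^3-\omega\big)^2\ \overline{\big((\zeta-3)^5-\omega\big)} . \tag{13}$$

At infinity $h\sim|\zeta|^{10}\zeta$, and the zeros lie in the discs $|\zeta\pm3|\le1$. Choose a continuous $a$ with

$$a=\tfrac12\big((\zeta+3)|\zeta+3|^2,\eta\big)\ \text{ on }|\zeta+3|\le1,\qquad a=2\big((\zeta-3)|\zeta-3|^4,\eta\big)\ \text{ on }|\zeta-3|\le1 .$$

The root set consists of the points $(p_3(\sigma),\sigma/2)$ and $(p_5(\sigma),2\sigma)$, none of which lies in $F$. So this is a $2$-equation, and Theorem 1(a) applies. By Lemma 3(a), $\iota$ extends stably over $F$.

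The root set is symmetric, so Lemma 4 gives a polynomial plant with the same $2$-equation and with $G\subset X\setminus F$. By Theorem 1(b), that plant has no *homogeneous* direct stabilizer.

### 5.2 Example 2: An even number of inputs

First let $m\ne2,4,8$ be even, and let $n=m+1$. Write $\theta=(\theta',\theta_n)$, and fix $\theta_0$ on the equator $\theta_n=0$. Put

$$F=\partial X\cup\{\theta_n=0,\ |v|=1\}\cup\{\theta=\theta_0,\ 1\le|v|\le3\}\cup\{\theta_n\ge0,\ v=\theta'\}.$$

The second piece is $S^q\times S^q$. The third is a cylinder joining its second factor to $\partial X$. The fourth is a disc spanning its diagonal. Extending $\iota$ thus amounts to finding a map on $S^q\times S^q$ of bidegree $(-1,1)$. The difference of the two projections does this stably. With values in $S^q$ it is impossible by (F3), after reflecting the first factor.

Now let $m=4$ or $8$ and $n=m+2$, so that $\dim X=2q+3$. Since $m$ is even, the exchange of factors of $\mathbb R^m\times\mathbb R^m$ is joined to the identity by rotations. The mapping torus $T$ of the exchange on $S^q\times S^q$ therefore embeds in $S^1\times S^{2q+1}$. Realize the latter as the boundary of a tube around a circle in $\operatorname{int}X$.

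By general position, the complement of the tube is $q$-connected. So a factor sphere $S^q\times\{\mathrm{pt}\}\subset T$ is homotopic in that complement to a fibre sphere of $\partial X$. Since $2(q+1)<\dim X$, the two spheres are joined by a properly embedded cylinder. Let $F$ be the union of $\partial X$, $T$ and this cylinder.

Extending $\iota$ now amounts to finding a map of bidegree $(1,1)$ that is homotopic to its composite with the exchange. The sum of the two projections does this stably. With values in $S^q$ it is impossible by (F3).

In both cases Lemma 3 shows that $\varphi_F$ is stabilizable but has no direct stabilizer. This completes the proof of Theorem 2. ∎

### 5.3 Example 3: Polynomial plants of prescribed minimal order

We take $l=k$ for the first case of Theorem 3(b) and $l=2$ for the second. Let $n\ge2k+l$ and $m=l+1$. Further inputs can be left unused.

**Step 1: The plant.** Regard $\mathbb R^l$ as a coordinate subspace of $\mathbb R^k$, and write $[w]=\{\pm w\}$. Put

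$$\Lambda=\{([w],b):w\in\mathbb R^k,\ |w|\le1,\ b\in\mathbb R^l,\ |b|\le\tfrac14\},\qquad A_w=I-2ww^{\mathsf T}.$$

View $w$ as a real polynomial of degree less than $k$. Its square determines $[w]$. So $\Lambda$ embeds in $\mathbb R^{2k-1+l}$, and hence in an open hemisphere of $S$.

Extend $A_w$ to an even continuous matrix function $A$ on $S$. Extend $b$ and the constant $1$ to odd continuous functions $b$ and $\epsilon$. For $\xi\in\mathbb R^k$, with projection $\xi'$ to $\mathbb R^l$, define

$$h^*=|\xi|^2\xi+A(\theta)\xi-b(\theta),\qquad a^*=\big(\xi',\ \epsilon(\theta)|\xi|^2\big). \tag{14}$$

The root set $M$ is compact and symmetric. Its points $(\theta,v)$ with $\theta=([w],b)\in\Lambda$ and $v=(v',v'')\in\mathbb R^l\times\mathbb R$ have four properties.

- **(P1)** If $w\in\mathbb R^l$ and $|b|=\frac14$, then $v'\ne0$.
- **(P2)** If $w\in\mathbb R^l$ and $v'=0$, then $v''<\frac14$.
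- **(P3)** If $|w|=1$, then $v''\ne\frac14$. If $w=0$, then $v''<\frac14$.
- **(P4)** If $w\in\mathbb R^l$, $|w|\in\{0,1\}$, $|b|=\frac14$ and $v''\le\frac14$, then $v'\cdot A_wb>0$.

Indeed, for $w\in\mathbb R^l$ every root has $\xi=\xi'$, which gives (P1) and (P2). For $|w|\in\{0,1\}$ the matrix $A_w$ is orthogonal, so $|\xi|=\frac12$ would force $|b|\ge\frac38$. For $w=0$ we have $|\xi|\le|b|$. This gives (P3). Finally, $\xi\cdot A_wb\ge|\xi|^2(1-|\xi|^2)$ gives (P4).

Each property says that $M$ avoids a closed set. By Lemma 4 there is a polynomial radial plant with $M\subset G$ for which (P1)–(P4) hold throughout $G$. By Theorem 1(a), a controller of order $k$ globally stabilizes it.

**Step 2: A constraint on every stabilizer.** Suppose a controller of order $j$ stabilizes this plant, and take $(\mathcal U,a,h)$ from Lemma 1.

We use the collapse construction. Let $B$ be compact. A map from an open subset of $B\times\mathbb R^j$ to $\mathbb R^j$ with compact zero set determines a homotopy class $B\to\Omega^jS^j$, by sending everything outside a small neighborhood of the zeros to infinity. The class is unchanged by shrinking the domain around the zeros and by homotopies with compact zero set. Products correspond to smash products.

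For $w\in\mathbb R^l$ with $|w|\le1$, consider

$$\Theta_w(b,\zeta)=(a',h)([w],b,\zeta),\qquad |b|<\tfrac14,\quad ([w],b,\zeta)\in\mathcal U.$$

By (P1), this family has compact zero set. Its parameter space is a cone on $\mathbb{RP}^{l-1}$. Hence its class over $\mathbb{RP}^{l-1}=\{|w|=1\}$ is the constant class of $\Theta_0$.

Over $|w|\in\{0,1\}$, the set $\mathcal U'=\mathcal U\cap\{a''<\frac14\}$ is open and closed in $\mathcal U$, by (P3). So $h([w],0,\cdot)$, restricted to $\mathcal U'$, defines a class

$$\beta:\mathbb{RP}^{k-1}\sqcup\{0\}\to\Omega^jS^j .$$

Over $w=0$ we have $\mathcal U'=\mathcal U$, so $\beta(0)$ has degree $1$.

Let $w\in\mathbb R^l$ with $|w|\in\{0,1\}$. By (P2), all zeros of $\Theta_w$ lie in $\mathcal U'$. There, by (P4), the linear homotopy from $a'$ to $A_wb$ creates no zero on $|b|=\frac14$. We may then replace $b$ by $tb$ inside $h$ and let $t$ go to $0$, which leaves the zero set fixed. This gives

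$$\Theta\simeq (A|_{\mathbb R^l})\wedge\beta . \tag{15}$$

At $w=0$ it follows that $\Theta_0$ has degree $1$. Over $\mathbb{RP}^{l-1}$, the right side of (15) is therefore homotopic to the constant identity map. Since $A_w$ is a reflection there, $\beta$ has degree $-1$ on $\mathbb{RP}^{k-1}$. In particular $j\ge1$.

**Step 3: Counting the states.** Use $\beta$ to glue a fibration with pointed fibre $S^j$ over $\mathbb{RP}^{k-1}\times S^1$. Its mod 2 Thom class $U$ has degree $j$, and its Stiefel–Whitney classes are defined by $Sq^iU=\mathsf w_iU$. Let $t$ and $\varepsilon$ generate $H^1(\mathbb{RP}^{k-1};\mathbb Z/2)$ and $H^1(S^1;\mathbb Z/2)$. The fibration is trivial over $\mathbb{RP}^{k-1}\times\{\mathrm{pt}\}$, so

$$\mathsf w_{i+1}=\kappa_i\,t^i\varepsilon,\qquad \kappa_i\in\mathbb Z/2,\quad 0\le i\le k-1 .$$

Since $Sq^kU=0$ when $k>j$, it suffices to prove $\kappa_{k-1}=1$.

Over $\mathbb{RP}^{l-1}\times S^1$, the reflections $A_w$ glue the vector bundle $(L\otimes L')\oplus L^\perp$. Here $L$ is the tautological line bundle and $L'$ is the Möbius bundle. The total Stiefel–Whitney class is

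$$\frac{1+t+\varepsilon}{1+t}=1+\varepsilon\sum_{i\ge0}t^i .$$

By (15), the Whitney formula and $\varepsilon^2=0$, we get $\kappa_i=1$ for $i\le l-1$. This settles the case $l=k$.

For $l=2$ we know that $\kappa_1=1$. Apply the Adem relation for $Sq^rSq^{i+1}$ to $U$, with $1\le r\le i$. All products of two multiples of $\varepsilon$ vanish. So do the terms $Sq^{r+i+1-c}\mathsf w_c$ with $1\le c\le r/2$, for degree reasons. What remains is $Sq^r\mathsf w_{i+1}=\binom ir\mathsf w_{i+r+1}$. Hence

$$\kappa_i=\kappa_{i+r}\qquad\text{whenever }\binom ir\text{ is odd and }i+r\le k-1. \tag{16}$$

Taking $r=i$ gives $\kappa_{2^s}=1$ whenever $2^s\le k-1$. Taking $r=1$ then gives $\kappa_{2^s-1}=1$ for those $s\ge1$.

If an index $i$ is not of the form $2^s-1$, its binary expansion has a $1$ in some position $p+1$ and a $0$ in position $p$. Then $\binom{i-2^p}{2^p}$ is odd, so $\kappa_i=\kappa_{i-2^p}$. As $k$ is not a power of two, this descent can start at $i=k-1$. It ends at a positive index $2^s-1<k-1$. Therefore $\kappa_{k-1}=1$ and $j\ge k$. This completes the proof of Theorem 3. ∎

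## 6. Conclusion

For a homogeneous radial link, each augmented state suspends the set of admissible controls once. This determines exactly the dimensions in which the control itself can always serve as the augmented state. For blocks of equal size they are $m=1$ and the even $m$. With at least three inputs and $n\ge8$, the largest minimal order of a stabilizable radial plant lies between $n/2-3$ and $n$. Its exact value remains open. The converse in Theorem 1 uses the invariance of rays, so it does not cover controllable singular links, for which the same questions can be asked.
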